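# On the Number of Segments in Piecewise Linear Models for Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrd, Nocedal, Waltz and Wu proved that the limit points of their piecewise linear approximation algorithm are KKT points. This paper strengthens that theorem for a variant whose interpolation points are computed from the primal and dual solutions of earlier linear programs. We assume Lipschitz gradients, standard boundedness conditions, and a condition on the linearized constraints that their hypotheses imply. The KKT errors are then square summable. With $r+1$ linear segments ($r$ even) and simple bounds for each of the $n$ variables, an $\epsilon$-KKT point is found with $O(\epsilon^{-2})$ evaluations and $O(n^{1/(2r+1)}\epsilon^{-2})$ linear programs. The hidden constants depend on $n$ only through the constants in the assumptions. We also show that the exponent $1/(2r+1)$ in the cost of the step computation is best possible for deterministic rules that use at most $r/2$ breakpoints on each side of the origin and learn about the constraint Jacobian only by solving such linear programs.

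## 1 Introduction

Methods that compute their steps by linear programming are attractive for large nonlinear programs because they avoid the quadratic subproblems of sequential quadratic programming (SQP). The classical approach [2, 10] minimizes a linear model over a box. The piecewise linear approximation (PLA) method of Byrd, Nocedal, Waltz and Wu [3] replaces the box by a separable piecewise linear interpolant of a quadratic, with a few segments per variable. Its global convergence theorem [3, Theorem 4.8] states that all limit points are KKT points if the problem data and multipliers are bounded, the subproblems are feasible, and the models satisfy certain growth conditions.

That theorem gives no rate, and it does not say what is gained by adding segments. SQP methods reach an $\epsilon$-KKT point in $O(\epsilon^{-2})$ iterations under a constraint qualification [9]. Cartis, Gould and Toint [5] obtain the same order with linear models and a trust region. However, when the trust region is a box, the relevant curvature constant can be $n$ times the Euclidean one, and the bound becomes $O(n\epsilon^{-2})$. The conditions of [3] allow even slower progress: we give an example that requires $\epsilon^{-4}$ iterations.

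In this paper we propose a placement rule that yields a step of SQP quality from a small number of linear programs. Under Lipschitz gradients, boundedness, and a regularity condition on the linearized constraints (Assumptions I in Section 4), we obtain the conclusion of [3, Theorem 4.8] in a stronger form: the KKT errors are square summable. With $r+1$ segments per variable and simple bounds, the algorithm needs $O(\epsilon^{-2})$ evaluations and $O(n^{1/(2r+1)}\epsilon^{-2})$ linear programs. Thus three segments reduce the factor $n$ to $n^{1/5}$, and five segments reduce it to $n^{1/9}$. A lower bound shows that, within the class of deterministic rules described in the abstract, the step computation cannot have a smaller exponent.

The closest earlier work concerns the approximation of convex problems by linear programs. Meyer [14] proves convergence of a two-segment method for separable convex programs. Hochbaum and Shanthikumar [12] obtain complexity bounds with a number of segments that grows with $n$ and with the subdeterminants of the constraint matrix. It is standard that logarithmically many geometrically spaced points approximate a quadratic within a constant factor. Ben-Tal and Nemirovski [1] approximate the Euclidean ball with $O(n)$ additional linear constraints that couple the variables. Our interest is in a fixed number of separable segments, which add only bounded variables to the linear program and no general constraints. We are not aware of earlier matching bounds in this setting.

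The proof of the upper bound uses a potential of the kind familiar from the perceptron algorithm [16]. Reweighting has also been used for the opposite reduction, from $\ell_\infty$ and $\ell_1$ problems to least squares [6, 8]. The lower bound uses a resisting oracle in the sense of [15]. Better powers of $\epsilon$ are known for other types of methods when the Hessians are Lipschitz [7, 11, 13]; we do not assume that second derivatives exist.

Section 2 describes the algorithm, and Section 3 constructs the models. Global convergence is studied in Section 4, the lower bound is proved in Section 5, and Section 6 contains final remarks.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm. For a vector $a$, the expressions $|a|$, $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$ are taken componentwise. The subscript $i$ denotes a component, $e_i$ is a coordinate vector, and $\mathbf 1_A$ is the indicator vector of an index set $A$.

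## 2 Outline of the Algorithm

Consider the problem
$$\min_x f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\ge0, \tag{2.1}$$
where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^t$. For $y=(\lambda,\mu)$ with $\mu\ge0$, define
$$L(x,y)=f(x)-\lambda^Th(x)-\mu^Tg(x),\qquad V(x)=\|h(x)\|_1+\|g(x)^-\|_1 .$$
The KKT error is
$$E(x,y)=\max\{\|\nabla_xL(x,y)\|,\ V(x),\ \mu^Tg(x)^+\}. \tag{2.2}$$
It vanishes exactly at KKT pairs. We call $x$ an $\epsilon$-KKT point if $E(x,y)\le\epsilon$ for some such $y$.

As in [3], the merit function is $\phi_\pi=f+\pi V$. With $Y_\pi=[-\pi,\pi]^m\times[0,\pi]^t$, we have $\phi_\pi(x)=\max_{y\in Y_\pi}L(x,y)$. Fix $x$ and $\pi$, and omit the argument $x$. For $y\in Y_\pi$, let
$$G(y)=\phi_\pi(x)-L(x,y)=\pi V+\lambda^Th+\mu^Tg\ \ge\ \mu^Tg^+\ \ge\ 0. \tag{2.3}$$
The reduction in the linearized merit function is
$$\begin{aligned}\ell(d)&=\pi V-\nabla f^Td-\pi\|h+\nabla h^Td\|_1-\pi\|(g+\nabla g^Td)^-\|_1\\&=\min_{y\in Y_\pi}\{G(y)-\nabla_xL(x,y)^Td\}.\end{aligned} \tag{2.4}$$
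This function is concave, and $\ell(0)=0$.

Given a separable convex piecewise linear model $\Gamma$, equal to $+\infty$ outside a box, we solve the linear program
$$\min_d\ \Gamma(d)-\ell(d). \tag{2.5}$$
This is the penalty form of the PLA subproblem; its objective differs from [3, (2.13)] by a constant. It is always feasible. By linear programming duality, it has a primal-dual solution $(d,y,v)$, meaning that
$$y\in Y_\pi,\qquad v=-\nabla_xL(x,y)\in\partial\Gamma(d),\qquad \ell(d)=G(y)+v^Td. \tag{2.6}$$
Any such solution may be used.

Given a *scale* $\omega>0$, Procedure 3.1 of the next section solves several problems (2.5) and returns one of the following:
$$\text{a step } p \text{ with}\quad \ell(p)\ge\omega^2,\quad \|p\|\le9\omega; \tag{2.7}$$
$$\text{a multiplier } y\in Y_\pi \text{ with}\quad G(y)\le\omega^2,\quad\|\nabla_xL(x,y)\|\le9\omega. \tag{2.8}$$
The algorithm searches for two adjacent scales that give one outcome of each type.

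**Algorithm 2.1: PLA Algorithm with Adaptive Placement**

Initial data: $x_0$, $\pi=\pi_{\rm in}>0$, $\sigma,\tau\in(0,1)$, an even integer $r\ge0$, and $\omega_{-1}=1$.

For $k=0,1,2,\dots$

1. Call Procedure 3.1 at $x_k$ with $\omega=\omega_{k-1}$. If it returns a step, repeatedly double $\omega$ and call it again until it returns a multiplier. If the first call returns a multiplier, repeatedly halve $\omega$ and call it again until it returns a step. Whenever a multiplier is returned at a scale $\omega<V(x_k)$, *reject* it, double $\pi$, and begin Step 1 again.
2. The last two calls have produced a step $p_k$ at some scale $\omega_k$ and a multiplier $y_{k+1}$ at scale $2\omega_k$. Set $\pi_k=\pi$.
3. Let $\alpha_k$ be the largest number in $\{1,\tau,\tau^2,\dots\}$ for which
$$\phi_{\pi_k}(x_k+\alpha_kp_k)\le\phi_{\pi_k}(x_k)-\sigma\alpha_k\omega_k^2. \tag{2.9}$$
4. Let $x_{k+1}$ be $x_k+\alpha_kp_k$, or any point with a smaller value of $\phi_{\pi_k}$.

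Step 4 leaves room for an equality constrained phase like that of [3]. Such a phase is optional, and its cost is not included in our bounds.

## 3 The Piecewise Linear Model $\Gamma(d)$

Set
$$\kappa=\lceil n^{1/(2r+1)}\rceil. \tag{3.1}$$
A model is determined by a positive vector $u\in\mathbb R^n$. The interpolation points for coordinate $i$ are
$$\mathcal T_i=\{0\}\cup\{\pm2\kappa^{2l}u_i:\ l=0,\dots,r/2-1\}.$$
We apply the Hermite interpolation of [3] to the quadratic $\frac\kappa2\|d\|^2$ and add simple bounds:
$$\Gamma(d)=\sum_{i=1}^n\Gamma_i(d_i),\qquad \Gamma_i(s)=\begin{cases}\max_{z\in\mathcal T_i}\kappa\,(zs-\tfrac12z^2)&\text{if }|s|\le\kappa^ru_i,\\+\infty&\text{otherwise.}\end{cases} \tag{3.2}$$
Each $\Gamma_i$ has at most $r+1$ linear segments. For $r=0$, the model is a box trust region.

**Lemma 3.1** *If $v\in\partial\Gamma(d)$, then $v_id_i\ge0$ for every $i$, and the following hold.*

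*a) If $|d_i|<u_i$, then $v_i=0$.*

*b) If $|d_i|<\kappa^ru_i$, then $|v_i|\le2\kappa|d_i|$.*

*c) If $|d_i|>u_i$, then $u_i\le|v_i|$ and $|d_i|\le\kappa|v_i|$.*

**Proof.** By symmetry, assume $d_i\ge0$. Since $2zs-z^2=s^2-(s-z)^2$, the maximum in (3.2) is attained at the points of $\mathcal T_i$ nearest to $d_i$. Hence $v_i$ is $\kappa$ times a convex combination of these points, plus a nonnegative term if the bound is active.

Because $0\in\mathcal T_i$, the nearest points lie in $[0,2d_i]$. This gives $v_id_i\ge0$ and (b). If $d_i<u_i$, the only nearest point is $0$ and the bound is inactive, which gives (a).

If $d_i>u_i$, then $r>0$, $\kappa>1$, and the nearest points are positive. Let $z$ be the smallest of them. Then $v_i\ge\kappa z\ge u_i$. The number $\kappa^2z$ is either the next interpolation point or larger than the bound. In both cases $d_i\le\kappa^2z\le\kappa v_i$. $\square$

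A single model of this kind may approximate the quadratic poorly. We therefore use each solution to move the interpolation points, and average the results.

**Procedure 3.1: Placement of the Interpolation Points**

Initial data: $x$, $\pi$ and $\omega$. Set $u_i=\omega/\sqrt n$ for all $i$.

1. Repeat $\kappa$ times: define $\Gamma$ by (3.2), compute a solution $(d,y,v)$ of (2.5), and update $u$ as follows.
   - If $\ell(d)\ge\omega^2$, record the step $\tilde d=\omega^2d/\ell(d)$ and set $u\leftarrow u+|\tilde d|/\kappa$.
   - Otherwise, record the multiplier $y$ and set $u\leftarrow u+|v|/\kappa$.
2. If at least $\kappa/2$ steps were recorded, return their average. Otherwise, return the average of the recorded multipliers.

**Theorem 3.2** *Procedure 3.1 solves $\kappa$ linear programs and returns a step satisfying (2.7) or a multiplier satisfying (2.8).*

**Proof.** We first show that every update from $u$ to $\hat u$ satisfies
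$$\|\hat u\|^2\le(1+1/\kappa)^2\|u\|^2+4\omega^2/\kappa. \tag{3.3}$$
By (2.3), (2.6) and Lemma 3.1, both $G(y)$ and $v^Td$ lie in $[0,\ell(d)]$.

Suppose that a multiplier is recorded, so that $v^Td\le\omega^2$. Lemma 3.1(a) gives $u^T|v|\le v^Td\le\omega^2$. If the bound on $d_i$ is inactive, Lemma 3.1(b) gives $v_i^2\le2\kappa v_id_i$. If it is active, then (3.1) gives
$$|d_i|=\kappa^ru_i\ge\kappa^r\omega/\sqrt n\ge\omega/\sqrt\kappa,$$
and hence $v_i^2\le\kappa(v_id_i)^2/\omega^2\le\kappa v_id_i$. Therefore $\|v\|^2\le2\kappa\omega^2$, and
$$\|\hat u\|^2=\|u\|^2+\frac2\kappa u^T|v|+\frac1{\kappa^2}\|v\|^2\le\|u\|^2+\frac{4\omega^2}\kappa .$$

Suppose that a step is recorded, and let $\beta=\omega^2/\ell(d)\le1$. If $|d_i|\le u_i$, then $\hat u_i\le(1+1/\kappa)u_i$. Otherwise, Lemma 3.1(c) yields
$$\hat u_i^2=u_i^2+\frac{2\beta}\kappa u_i|d_i|+\frac{\beta^2}{\kappa^2}d_i^2\le u_i^2+\frac{3\beta}\kappa v_id_i .$$
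Since $\beta v^Td\le\omega^2$, summing over $i$ proves (3.3).

By (3.3), each update multiplies $\|u\|^2+2\omega^2$ by at most $(1+1/\kappa)^2$. The initial value of this quantity is $3\omega^2$, so the final vector $u$ satisfies
$$\|u\|^2\le(3\exp(2)-2)\,\omega^2<(4.5\,\omega)^2 .$$

The sum of all recorded vectors $|\tilde d|$ and $|v|$ is at most $\kappa u$ componentwise. The average in Step 2 has at least $\kappa/2$ terms, so the corresponding average of the vectors $\tilde d$, or of the vectors $v$, has norm at most $2\|u\|\le9\omega$.

By concavity, each recorded step satisfies $\ell(\tilde d)\ge\omega^2$, and so does their average. Each recorded multiplier satisfies $G(y)\le\omega^2$, and both $G$ and $\nabla_xL$ are affine in $y$. The result follows. $\square$

For example, if $n=10^6$, then $\kappa=16$ with three segments and $\kappa=5$ with five.

## 4 Global Convergence Analysis

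We analyze Algorithm 2.1 under the following conditions.

**Assumptions I**

a) The iterates and the trial points of the line search lie in a convex set $\Omega$ on which $f\ge f_{\rm low}$, $\|\nabla f\|\le\gamma_f$ and $V\le\gamma_v$. On $\Omega$, the gradient of $f$ is Lipschitz with constant $L_f$, and the constraint gradients are Lipschitz with constants whose sum is $L_c$.

b) There are constants $\gamma_d,\gamma_m\ge0$ such that, for every $k$, some vector $\hat d$ satisfies
$$h(x_k)+\nabla h(x_k)^T\hat d=0,\qquad g(x_k)+\nabla g(x_k)^T\hat d\ge0,$$
$$\|\hat d\|\le\gamma_d,\qquad\nabla f(x_k)^T\hat d\le\gamma_mV(x_k).$$

Condition (b) holds at any sequence of points at which the hypotheses of [3, Theorem 4.8] hold. To see this, let $\hat d$ solve the subproblem of [3], with model $\Gamma_k\ge0$ and multipliers bounded by $\gamma_m$. Then $\nabla f^T\hat d+\Gamma_k(\hat d)\le\gamma_mV$ by [3, (4.12), (4.17)]. The growth condition [3, (4.4)] requires the left side to be at least $\varsigma\|\hat d\|$ when $\|\hat d\|\ge\Delta_G$. We may thus take $\gamma_d=\max\{\Delta_G,\gamma_m\gamma_v/\varsigma\}$.

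In this section, $C$ denotes constants that depend only on $\sigma$, $\tau$, $\pi_{\rm in}$, $f(x_0)-f_{\rm low}$ and the constants in Assumptions I. They have no further dependence on $n$, $m$, $t$ or $r$.

We begin by bounding the penalty parameter and the scale.

**Lemma 4.1** *Under Assumptions I, every call of Procedure 3.1 has*
$$\pi\le\bar\pi=\max\{\pi_{\rm in},\,2(\gamma_m+\gamma_v+9\gamma_d)\},\qquad\omega\le\bar\omega=\max\{1,\,18\gamma_f+2\sqrt{\bar\pi\gamma_v}\}.$$
*Step 1 of Algorithm 2.1 terminates unless $x_k$ is a KKT point.*

**Proof.** Suppose that a multiplier is rejected, so that $\omega<V$. By (2.4), (2.8) and Assumption I-b,
$$(\pi-\gamma_m)V\le\ell(\hat d)\le\omega^2+9\omega\gamma_d<(\gamma_v+9\gamma_d)V .$$
Thus $\pi$ is doubled only when $\pi<\gamma_m+\gamma_v+9\gamma_d$, which proves the first bound.

If a step is returned, then $\omega^2\le\ell(p)\le\bar\pi\gamma_v+9\gamma_f\omega$, so $\omega\le\bar\omega/2$. The scale is doubled only after a step is returned, which proves the second bound.

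Consequently, Step 1 can be infinite only if multipliers are returned and not rejected at scales tending to zero. These multipliers lie in $Y_{\bar\pi}$. By (2.3) and (2.8), a multiplier that is not rejected satisfies
$$E(x_k,y)\le\max\{9\omega,\omega^2\}. \tag{4.1}$$
Any limit point $y$ of these multipliers therefore has $E(x_k,y)=0$. $\square$

**Lemma 4.2** *Under Assumptions I, the steplengths satisfy*
$$\alpha_k\ge\underline\alpha=\min\Big\{1,\ \frac{2\tau(1-\sigma)}{81(L_f+\bar\pi L_c)}\Big\},$$
*and $\sum_k\omega_k^2\le C$.*

**Proof.** For $\alpha\in(0,1]$, concavity gives $\ell(\alpha p_k)\ge\alpha\omega_k^2$. By Assumption I-a and (2.7),
$$\phi_{\pi_k}(x_k+\alpha p_k)\le\phi_{\pi_k}(x_k)-\alpha\omega_k^2+\tfrac{81}2(L_f+\bar\pi L_c)\alpha^2\omega_k^2 .$$
Comparison with (2.9) proves the bound on $\alpha_k$.

Let $\Phi_k=(f(x_k)-f_{\rm low})/\pi_k+V(x_k)\ge0$. Since $\pi_k$ is nondecreasing, (2.9) gives $\Phi_{k+1}\le\Phi_k-\sigma\underline\alpha\,\omega_k^2/\bar\pi$. Summing over $k$ completes the proof. $\square$

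We now prove the main result.

**Theorem 4.3** *Suppose that Assumptions I hold, and let $r\ge0$ be even.*

*a) Either Algorithm 2.1 reaches a KKT point after finitely many iterations, or*
$$\sum_{k=0}^\infty E(x_k,y_{k+1})^2\le C .$$
*In the second case, every limit point of $(x_k,y_{k+1})$ is a KKT pair of (2.1).*

*b) For every $\epsilon\in(0,1]$, the algorithm produces a pair with $E(x,y)\le\epsilon$ after at most $C\epsilon^{-2}$ evaluations of the problem functions and their gradients, and at most*
$$C\,n^{1/(2r+1)}\,\epsilon^{-2}$$
*linear programs (2.5), each with at most $r+1$ segments per variable.*

**Proof.** By (4.1), $E(x_k,y_{k+1})\le2\max\{9,\bar\omega\}\,\omega_k$. Part (a) follows from Lemmas 4.1 and 4.2 and the continuity of $E$.

For (b), let $\epsilon'=\epsilon/9$. We count the work up to the first multiplier that is returned at a scale at most $\epsilon'$ and not rejected. By (4.1), it satisfies $E\le\epsilon$. Let $K$ be the iteration in which this occurs, with $K=\infty$ if it never does.

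Put $\zeta_k=2\omega_k/\epsilon'$. Then $\zeta_k>1$ for $-1\le k<K$, and Lemma 4.2 gives
$$K\le\sum_{0\le k<K}\zeta_k^2\le C\epsilon^{-2}. \tag{4.2}$$
Step 1 uses only the values and gradients at $x_k$, and each line search uses at most $C$ evaluations. This proves the first bound.

All scales used so far are powers of two in $(\epsilon'/2,\bar\omega]$. Each search in Step 1 is monotone, so it makes at most $\log_2(4\bar\omega/\epsilon')$ calls. We apply this bound to the final search and to the searches abandoned after a rejection, of which there are at most $\log_2(\bar\pi/\pi_{\rm in})$.

The completed search of an iteration $k<K$ makes at most
$$2+|\log_2(\omega_k/\omega_{k-1})|\le2+\log_2\zeta_k+\log_2\zeta_{k-1}$$
calls. Since $1+\log_2\zeta\le\zeta^2$ for $\zeta\ge1$, these searches make at most $\log_2\zeta_{-1}+2\sum_{0\le k<K}\zeta_k^2$ calls altogether. By (4.2), the total number of calls is at most $C\epsilon^{-2}$. Each call solves $\kappa\le2n^{1/(2r+1)}$ linear programs. $\square$

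**Corollary 4.4** *Suppose, in addition, that $f$ is strongly convex on $\Omega$ with modulus $\nu>0$, that $h$ is affine, and that the components of $g$ are concave. Then the number of linear programs in Theorem 4.3(b) is $O(n^{1/(2r+1)}\log^2(2/\epsilon))$, where the constant also depends on $\nu$.*

**Proof.** The function $L(\cdot,y_{k+1})$ is strongly convex with modulus $\nu$ and lies below $\phi_{\pi_k}$. By (2.8),
$$X_k:=\phi_{\pi_k}(x_k)-\inf_\Omega\phi_{\pi_k}\le(4+162/\nu)\,\omega_k^2 .$$
Iteration $k$ reduces the merit function by at least $\sigma\underline\alpha\,\omega_k^2$. Hence $X_k$ decreases geometrically while $\pi_k$ is constant, and $\omega_k^2\le X_k/(\sigma\underline\alpha)$. Since $\pi_k$ takes at most $C$ values, we have $K=O(\log(2/\epsilon))$. Each search makes $O(\log(2/\epsilon))$ calls. $\square$

The next result shows that a change in the algorithm is needed to obtain Theorem 4.3(b), even in two variables.

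**Proposition 4.5** *Fix the line search parameters $\sigma,\tau\in(0,1)$ of [3, Algorithm 2.1]. For every sufficiently small $\epsilon$, there are an unconstrained problem in $\mathbb R^2$ and models satisfying Placement Conditions A of [3] for which that algorithm has $\|\nabla f(x_k)\|>\epsilon$ for all $k\le\epsilon^{-4}$. The assumptions of [3, Theorem 4.8] hold with constants independent of $\epsilon$.*

**Proof.** Let $\rho=(1-\sigma)/\sigma$, let $\bar\alpha$ be the power of $\tau$ in $(\tau\epsilon^2,\epsilon^2]$, and set $a=2\rho\epsilon^2/\bar\alpha<2\rho/\tau$. On the rectangle $[-1,2+1/\epsilon]\times[-2,2]$, define
$$f(s,w)=-\epsilon s+\tfrac12aw^2 .$$
Extend $f$ to $\mathbb R^2$ so that it and its first two derivatives are bounded independently of $\epsilon$.

Interpolate $\frac12\|d\|^2$ at $\{0,\pm2\epsilon,\pm2\}$ in the first coordinate and at $\{0,\pm2\}$ in the second. At a point with $w=\pm\bar\alpha/2$, the gradient is $(-\epsilon,\pm\rho\epsilon^2)$, so Placement Conditions A hold with $\kappa_0=1$. The subproblem has the unique solution $d=(\epsilon,\mp1)$, and the model reduction is $\epsilon^2/\sigma$.

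The line search of [3] therefore requires a decrease of $\alpha\epsilon^2$ along $\alpha d$. The actual decrease is
$$\alpha\epsilon^2-\tfrac12a\,\alpha(\alpha-\bar\alpha).$$
Backtracking selects $\alpha=\bar\alpha$. Starting from $(0,\bar\alpha/2)$, we obtain $x_k=(k\bar\alpha\epsilon,(-1)^k\bar\alpha/2)$. For $k\le\epsilon^{-4}$, these points and their trial points stay in the rectangle. Later iterations may use any admissible models.

It remains to account for the equality constrained phase of [3]. Let $W=\operatorname{diag}(1,\rho\epsilon^2)$. Near each of these iterates, add to $f$ the quadratic $\frac12(x-x_k)^T(W-\operatorname{diag}(0,a))(x-x_k)$ multiplied by a smooth cutoff of small radius. The added second derivatives are bounded independently of the radius and of $\epsilon$. For a small enough radius, none of the values or gradients used above changes. Now $\nabla^2f(x_k)=W$ is positive definite and $\nabla f(x_k)+Wd=0$, so that phase returns the zero correction. $\square$

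## 5 A Lower Bound for the Step Computation

We now ask whether another placement rule could prove Theorem 3.2 with fewer linear programs. Some restriction is necessary, since a rule with free access to the Jacobian could solve the SQP subproblem itself.

Let $r$ be even and $j=r/2$. We call a separable model *admissible* if each $\Gamma_i$ is convex and piecewise linear on a compact interval, is $+\infty$ outside it, vanishes near $0$, and has at most $j$ interior breakpoints on each side of $0$. The slopes, breakpoints and bounds are otherwise arbitrary and may differ between coordinates.

A *placement rule* is a deterministic procedure that works at a fixed point $x$ with a fixed $\pi\ge1$. It knows $f$ and the constraint values at $x$, but not the Jacobian. It repeatedly chooses an admissible model, using all earlier answers, and receives a solution $(d,y,v)$ of (2.5). It has no control over which solution is returned. Procedure 3.1 is such a rule, because $\ell(d)$ can be computed from (2.6).

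**Theorem 5.1** *Let $\theta$ and $T$ be positive integers, let $0<\epsilon\le1/(2\theta)$, and suppose that*
$$n>2\theta\,[\,2\theta(r+4)T\,]^{2r+1}. \tag{5.1}$$
*For every placement rule, there are two problems with the same linear objective and the same number of linear inequality constraints, all active at $x=0$, such that:*

*a) the rule can receive the same first $T$ answers at $x=0$ for both problems;*

*b) in the first problem, $\|\nabla_xL(0,y)\|\ge\theta\epsilon$ for every $y\ge0$;*

*c) in the second problem, $\|\nabla_xL(0,y)\|\le\epsilon$ for some $y\in Y_\pi$.*

**Proof.** Define
$$N=n-1,\qquad D=[4\theta(j+2)T]^2,\qquad M=D^j,\qquad\eta=\theta\epsilon\sqrt{2(j+2)T}.$$
Condition (5.1) is equivalent to
$$N\ge8\theta^2(j+2)TM^2. \tag{5.2}$$
Both problems have the form
$$\min_x\ e_n^Tx\quad\text{s.t.}\quad(e_n+\eta z)^Tx\ge0,\quad z\in\mathcal Z, \tag{5.3}$$
where the vectors $z$ are nonnegative and supported on $\{1,\dots,N\}$. We construct $\mathcal Z$ while answering the rule. The constraints are numbered as they are retained, and positions not yet used receive zero multipliers.

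Describe the positive side of $\Gamma_i$ by breakpoints $0<\xi_1^i\le\dots\le\xi_{j+1}^i$, the last of which is the bound. Let $s_l^i$ be the slope on $[\xi_l^i,\xi_{l+1}^i]$, and put $s_0^i=0$ and $s_{j+1}^i=\infty$. If there are fewer breakpoints, repeat the bound and choose the missing slopes so that $0<s_1^i\le\dots\le s_j^i$. For $d_i\ge0$ and $v_i\in\partial\Gamma_i(d_i)$, convexity gives
$$v_i<s_{l+1}^i\ \Rightarrow\ d_i\le\xi_{l+1}^i,\qquad d_i<\xi_{l+1}^i\ \Rightarrow\ v_i\le s_l^i\qquad(0\le l\le j). \tag{5.4}$$

*Step 1: the constraints of round $k$.* At the start of round $k$, we have a set $I_k$ of unused indices and a vector $\bar b_k$. Initially $I_1=\{1,\dots,N\}$ and $\bar b_1=0$. Each round will remove $2M^2$ indices, so (5.2) ensures that at least $N/2$ always remain.

Given the rule's model, select disjoint blocks $A_j,B_j,A_{j-1},\dots,A_1,B_1$ from $I_k$, in this order:

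- $A_l$ consists of the $D^{2(j-l)}$ indices not yet selected that have the smallest $\xi_{l+1}^i$.
- $B_l$ consists of the $D^{2(j-l)+1}$ indices not yet selected that have the smallest $s_l^i$.

The blocks contain at most $M^2-1$ indices in total. Put $a_0=0$ and, for $1\le l\le j$,
$$a_l=D^{l-j}\mathbf 1_{A_l},\qquad b_l=2D^{l-j-1}\mathbf 1_{B_l}.$$
Then
$$\|a_l\|=1,\qquad\|b_l\|^2=4/D,\qquad\|b_l\|_1=2\|a_l\|_1. \tag{5.5}$$
For $l=0,\dots,j$, add to $\mathcal Z$ the *family of level $l$*, consisting of the vectors
$$\bar b_k+\sum_{l'>l}b_{l'}+a_l+Me_i,\qquad i\in I_k. \tag{5.6}$$
We call $i$ the *label* of such a vector. At the end of the round, we will choose a set $J_k\subset I_k$ containing all the blocks and discard the members of level $0$ whose labels are outside $J_k$. We will then set $I_{k+1}=I_k\setminus J_k$ and $\bar b_{k+1}=\bar b_k+\sum_lb_l$.

*Step 2: a solution of the subproblem.* Minimize $d_n+\Gamma(d)$ subject to the current constraints. We may take $d_i\ge0$ for $i\le N$ and $d_n\le0$, because replacing components of the wrong sign by zero preserves feasibility and does not increase the objective. Let $\mu_z$ be corresponding multipliers, so that
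$$v=-e_n+\sum_z\mu_z(e_n+\eta z)\in\partial\Gamma(d).$$
Since $d_n\le0$, we have $v_n\le0$, and hence $\sum_z\mu_z\le1\le\pi$. This solution therefore also satisfies (2.6).

Let $\psi_l$ be $\eta$ times the sum of the multipliers in the new family of level $l$, and put $\Psi_l=\psi_0+\dots+\psi_{l-1}$. For $i\in I_k$, let $w_i$ be $\eta M$ times the sum of the multipliers of all vectors, old or new, with label $i$. Then, for $i\in I_k$,
$$v_i=w_i+\begin{cases}\psi_lD^{l-j}&i\in A_l,\\2\Psi_lD^{l-j-1}&i\in B_l,\\0&\text{otherwise.}\end{cases} \tag{5.7}$$

Let $\delta=\min_{i\in I_k}d_i$. A family that has one label in $I_k$ has every label in $I_k$, and only members with the smallest $d_i$ can be active. Thus
$$w_i>0\ \Rightarrow\ d_i=\delta. \tag{5.8}$$

*Step 3: each pair of blocks uses up one slope.* We claim that, for $l=j,\dots,0$,
$$\psi_lD^{l-j}<s_{l+1}^i\quad\text{for all }i\in I_k\text{ outside }\textstyle\bigcup_{l'>l}(A_{l'}\cup B_{l'}). \tag{5.9}$$
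For $l=j$, the right side is infinite. Suppose that (5.9) holds for some $l\ge1$. If $\Psi_l=0$, it clearly holds for $l-1$, so assume $\Psi_l>0$.

Let $\bar\xi=\max_{i\in A_l}\xi_{l+1}^i$, and consider $i\in A_l$. If $w_i=0$, then (5.4), (5.7) and (5.9) give $d_i\le\bar\xi$. Otherwise $d_i=\delta$ by (5.8). Hence $d_i\le\max\{\bar\xi,\delta\}$ on $A_l$.

Since $\Psi_l>0$, some new constraint of level below $l$ is active. Comparing it with the constraint of level $l$ that has the same label gives $b_l^Td\le a_l^Td$. By (5.5),
$$\delta\le\frac1{|B_l|}\sum_{i\in B_l}d_i\le\frac12\max\{\bar\xi,\delta\}.$$
As $\bar\xi>0$, this forces $\delta\le\bar\xi$. Consequently, some $i\in B_l$ satisfies $d_i<\bar\xi\le\xi_{l+1}^i$, where the last inequality follows from the choice of $A_l$. For this index, (5.4) and (5.7) give
$$2\Psi_lD^{l-j-1}\le v_i\le s_l^i .$$
By the choice of $B_l$, every index not yet selected has an $l$-th slope at least as large. Since $\psi_{l-1}\le\Psi_l$, this proves (5.9) for $l-1$.

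*Step 4: concentrating the multipliers of level $0$.* By (5.9), $\psi_0/M<s_1^i$ for all $i\in I_k$ outside the blocks. Call such an index *partial* if $0<w_i<s_1^i$. For a partial index, (5.4) gives $d_i=\xi_1^i$, where the subdifferential contains every number from $0$ to $s_1^i$. If two indices are partial, we can transfer part of $w$ from one to the other until one of them is no longer partial. Repeating this leaves at most one partial index, and preserves $\sum_iw_i$, (5.8) and $v\in\partial\Gamma(d)$.

Choose $J_k$ with exactly $2M^2$ elements, containing the blocks, the partial index if there is one, and $M^2$ other indices with $w_i>0$ (all of them, if there are fewer). Then
$$\sum_{i\in J_k}w_i\ge M\psi_0. \tag{5.10}$$
Indeed, either $J_k$ contains $M^2$ indices with $w_i\ge s_1^i>\psi_0/M$, or it contains the whole support of $w$, whose total is at least $M\psi_0$.

Within a family, all members with labels in $\{i\in I_k:d_i=\delta\}$ have the same constraint value at $d$. We may therefore redistribute the multipliers among these labels, keeping the total of each family fixed, so as to realize the modified $w$. By (5.10), this can be done so that the new family of level $0$ uses only labels in $J_k$. The members to be discarded then have zero multipliers. Discard them and return the resulting $(d,y,v)$ to the rule.

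*Step 5: the two problems.* After $T$ rounds, the retained vectors define the first problem. The second problem also has the vector
$$z_*=\bar b_{T+1}+\frac M{|I_{T+1}|}\mathbf 1_{I_{T+1}} .$$
Pad both constraint lists to the predetermined length $T(j+1)N+1$ with copies of the first constraint.

The solution returned in round $k$ satisfies the constraints given by $\bar b_{k+1}+Me_i$ for all $i\in I_k$, including those discarded. Every vector created later, including $z_*$, is componentwise at least a convex combination of these. Since $d_i\ge0$ for $i\le N$, that solution remains feasible. It is therefore optimal for both problems, with zero multipliers on the later constraints. This proves (a).

Define $d_*$ to agree with $a_l$ on each block $A_l$ of each round, to equal $1/M$ on the rest of $\bigcup_kJ_k$, and to vanish elsewhere. Then $\|d_*\|^2\le(j+2)T$. Every retained vector $z$ satisfies $z^Td_*\ge1$: use the term $a_l$ in (5.6) if $l\ge1$, and the term $Me_i$ if $l=0$. Thus, in the first problem, any nonnegative multipliers with sum $S$ satisfy
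$$\|\nabla_xL\|^2\ge(1-S)^2+2\theta^2\epsilon^2S^2\ge\frac{2\theta^2\epsilon^2}{1+2\theta^2\epsilon^2}\ge\theta^2\epsilon^2 .$$
This proves (b).

Finally, (5.2) and (5.5) give
$$\|z_*\|^2\le\frac{4jT}D+\frac{2M^2}N\le\frac1{2\theta^2(j+2)T}.$$
A unit multiplier on $z_*$ gives $\|\nabla_xL\|=\eta\|z_*\|\le\epsilon$, which proves (c). $\square$

**Corollary 5.2** *Suppose that a placement rule always returns an outcome satisfying (2.7) or (2.8) after at most $T\ge1$ linear programs. Then*
$$T\ge\frac{(n/182)^{1/(2r+1)}}{182\,(r+4)}.$$

**Proof.** If the inequality fails, apply Theorem 5.1 with $\theta=91$ and $\epsilon=1/182$, and run the rule with $\omega=10\epsilon$. In the first problem, no multiplier satisfies (2.8). In the second, $G\equiv0$ and (2.4) gives $\ell(p)\le\epsilon\|p\|$, so no step satisfies (2.7). The rule returns the same outcome for both problems, which is a contradiction. $\square$

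The same argument applies with any fixed constant in place of $9$ in (2.7) and (2.8). For each fixed $r$, the number of linear programs in Procedure 3.1 is therefore optimal up to a constant factor. In particular, with box trust regions alone ($r=0$), no placement rule can avoid a cost proportional to $n$.

## 6 Final Remarks

Under Assumptions I, piecewise linear models with a fixed number of segments attain the $O(\epsilon^{-2})$ evaluation bound of SQP without an additional factor depending on the dimension. This order is optimal for first-order methods in high dimension, already without constraints [4]. The price of using linear programs is the factor $n^{1/(2r+1)}$ in the number of subproblems, which becomes constant when $r$ is proportional to $\log n$.

The lower bound concerns the computation of one step or multiplier. We have not shown that the product $n^{1/(2r+1)}\epsilon^{-2}$ is a lower bound for a complete run. Theorem 5.1 also does not cover randomized rules, nonseparable models, or rules that inspect the Jacobian directly. Finally, the active-set identification results of [3] impose their own conditions on the interpolation points, and we have not established them for the placement proposed here.
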